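# Regret Lower Bounds for Online Variational Inference: Log-Concave Priors Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Tempered Bayesian inference predicts well on adversarial streams of convex Lipschitz losses, whatever the shape of the prior. Chérief-Abdellatif, Alquier and Khan (2019) proved a similar regret bound for variational inference (VI) when the Kullback–Leibler term is strongly convex, and suggested that it extends to non-convex objectives. How far can their assumption be weakened? We show that online VI over location-scale families has sublinear regret if and only if the prior is log-concave. For any other prior the regret is linear under every schedule of learning rates, and for analytic priors finite mixtures do not help. For log-concave product priors, we determine the regret of mean-field methods up to a logarithmic factor. It is about $T/\sqrt{\log T}$ for Gaussian approximations and a Laplace prior. In contrast, Gaussian variational Bayes with a full covariance has regret $O(\sqrt T\log T)$ under log-concavity alone.

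## 1. Introduction

The guarantees of Bayesian online learning ask very little of the prior. If it puts enough mass near the best parameter, the tempered posterior has regret of order $\sqrt{T\log T}$ after $T$ rounds, even against an adversary. One may therefore use sparse, heavy-tailed or multimodal priors at no cost in the rate.

In practice the posterior is often replaced by a variational approximation. Chérief-Abdellatif, Alquier and Khan (2019), abbreviated CAK below, introduced the sequential variational approximation (SVA) and proved that it has essentially the Bayesian regret. They assume that the expected losses are convex and Lipschitz in the variational parameter, and that the Kullback–Leibler (KL) divergence to the prior is strongly convex. They verify the latter for Gaussian priors, and argue that convexity of the variational objective should not be essential.

In this paper we keep the assumption on the losses and determine what is needed of the prior. The table summarizes our results for Gaussian approximations and product priors in dimension $d\ge2$. Each entry is the worst-case regret under the best learning rates, up to logarithmic factors. The entry $T/\sqrt{\log T}$ is exact up to a factor $\log\log T$.

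| Prior on each coordinate | Exact Bayes | Full-covariance variational Bayes | Mean-field variational Bayes, SVA |
|---|---|---|---|
| $\propto e^{-x^2}$ | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| $\propto e^{-\lvert x\rvert^p}$, $p>2$ | $\sqrt T$ | $\sqrt T$ | $T^{1-1/p}$ |
| $\propto e^{-\lvert x\rvert}$ | $\sqrt T$ | $\sqrt T$ | $T/\sqrt{\log T}$ |
| not log-concave | $\sqrt T$ | $T$ | $T$ |

Thus the bound of CAK does not extend to non-convex objectives in general. For mean-field families it fails even for some strictly convex objectives. With a full covariance and no linearization, strong convexity can be dropped, and log-concavity is exactly the limit of this extension.

### 1.1 Related works

The closest results are those of CAK and of Alquier (2021), who extends the SVA bound to other divergences and also assumes strong convexity. Jun and Ohn (2026) aggregate several variational learners and compete with the best of them. Ohn (2026) obtains fast rates for approximations that track the exact posterior, on stochastic data. In the batch setting, bounds for variational Bayes depend on a prior mass condition and do not need log-concavity (Alquier et al., 2016). We know of no earlier characterization of the priors for which these online algorithms have sublinear regret.

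The algorithms below are instances of follow-the-regularized-leader. Upper bounds of order $T^{1-1/p}$ for uniformly convex regularizers are classical (Srebro et al., 2011). Here the regularizer involves the prior smoothed by the approximation, and the losses control the amount of smoothing. This interaction is what separates the last two columns of the table.

We use several known ideas. Reverse-KL approximations tend to select one mode, and mean-field approximations underestimate variances (Turner and Sahani, 2011). A mixture of $k$ components gains at most $\log k$ in entropy (Jaakkola and Jordan, 1998). Playing against a deterministic predictor's current choice goes back to Cover (1965). Our upper bounds start from the be-the-leader argument (Kalai and Vempala, 2005) and the Gaussian stationarity equations (Opper and Archambeau, 2009).

## 2. Regret of Bayesian Inference under a General Prior

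Fix $d\ge1$, $D\ge1$ and $\Theta=[-D,D]^d$. At round $t$ the learner predicts $\hat\theta_t$ and then observes a loss $\ell_t:\mathbb R^d\to\mathbb R$. All losses are convex and $1$-Lipschitz for the Euclidean norm $|\cdot|$. The worst-case regret is

$$
R_T=\sup_{\ell_1,\dots,\ell_T}\Big\{\sum_{t=1}^T\ell_t(\hat\theta_t)-\min_{\theta\in\Theta}\sum_{t=1}^T\ell_t(\theta)\Big\}.
$$

It is at least of order $\sqrt T$ for every algorithm (see Hazan, 2016). The prior does not depend on $T$, and satisfies the following condition throughout.

**Assumption 2.1.** *The prior has density $\pi=e^{-U}$ on $\mathbb R^d$, where $U$ is continuous and $|U(\theta)|\le A(1+|\theta|)^A$ for some $A\ge1$.*

Let $\mathcal K$ denote the KL divergence. If the losses take values in $[0,b]$ on the support of the prior, the mean of the tempered posterior $p_t\propto\pi\exp(-\eta\sum_{i<t}\ell_i)$ satisfies (Audibert, 2009; CAK, Theorem 1)

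$$
\sum_{t=1}^T\ell_t(\hat\theta_t)\le\inf_p\Big\{\mathbb E_p\sum_{t=1}^T\ell_t+\frac{\eta b^2T}{8}+\frac{\mathcal K(p,\pi)}{\eta}\Big\}.
$$

Restrict the prior to $\Theta$, subtract from each loss its minimum on $\Theta$, and take $p$ uniform on a cube of side $1/T$. This gives $R_T=O(\sqrt{T\log T})$ for every prior in Assumption 2.1.

The restriction to $\Theta$ is unnecessary when $U$ is a bounded perturbation of a strongly convex function. The Brascamp–Lieb and Holley–Stroock inequalities then bound the variance of $\ell_t$ uniformly over all log-concave tilts of $\pi$, and this bound replaces Hoeffding's inequality in the proof. An example is the scale mixture of two Gaussians used by Blundell et al. (2015), which is not log-concave when its two variances are far apart.

## 3. Online Variational Algorithms

### 3.1 Location-Scale Families

**Assumption 3.1.** *The vector $Z\in\mathbb R^d$ has independent coordinates with an even, continuous and positive density $\psi$, which has variance $1$, finite moments of all orders and finite entropy.*

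For $\mu=(m,C)$, let $q_\mu$ be the law of $m+CZ$. The parameter set is

$$
\mathcal M=\{(m,C):m\in\Theta,\ 0\prec C\preceq DI\},
$$

with the norm $\|\mu\|^2=|m|^2+\|C\|_F^2$. In the *mean-field* family $C=\operatorname{diag}(\sigma)$. In the *full-covariance* family $C$ is symmetric. CAK use a box of this kind in their experiments. Set

$$
\bar L_t(\mu)=\mathbb E\,\ell_t(m+CZ),\qquad \bar U(\mu)=\mathbb E\,U(m+CZ),
$$

$$
K(\mu)=\mathcal K(q_\mu,\pi)=\bar U(\mu)-\log\det C-h_0,
$$

where $h_0$ is the entropy of $Z$. Each $\bar L_t$ is differentiable, convex and $\sqrt2$-Lipschitz, so Assumption 4.1 of CAK holds. The function $\bar U$ is continuous on the compact closure $\overline{\mathcal M}$, and we write $B=\max_{\overline{\mathcal M}}|\bar U|$. In particular, the sublevel sets of $K$ are compact.

### 3.2 Variational Bayes and SVA

Given learning rates $\eta_t>0$, variational Bayes (VB) and SVA are the updates (5) and (6) of CAK:

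$$
\text{VB:}\quad\mu_t\in\operatorname*{arg\,min}_{\mu\in\mathcal M}\Big\{\eta_t\sum_{i<t}\bar L_i(\mu)+K(\mu)\Big\},
$$

$$
\text{SVA:}\quad\mu_t\in\operatorname*{arg\,min}_{\mu\in\mathcal M}\Big\{\eta_t\sum_{i<t}\langle\nabla\bar L_i(\mu_i),\mu\rangle+K(\mu)\Big\}.
$$

Both predict $\hat\theta_t=m_t$, and ties are broken by any deterministic rule. We study three algorithms: mean-field SVA (called SVA from now on), mean-field VB and full-covariance VB.

We also consider *$k$-mixture VB*. It minimizes $\eta_t\sum_{i<t}\mathbb E_q\ell_i+\mathcal K(q,\pi)$ over mixtures of $k$ members of either family, with free weights, and predicts the mean. A minimizer exists by compactness of $\overline{\mathcal M}$ and lower semicontinuity of $\mathcal K$.

CAK take the prior inside the variational family. We do not require this, but our results include that case, since $\pi$ may be a product of rescaled copies of $\psi$.

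## 4. Lower and Upper Bounds for Online VI

Let $R_T^*$ be the infimum of $R_T$ over all schedules $(\eta_1,\dots,\eta_T)$. A schedule may depend on $T$, $D$ and $\pi$, but not on the losses. All our upper bounds use a constant schedule. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\pi,\psi,d,D$ and $k$. Proofs are in the appendix.

### 4.1 Bounds for General Priors

**Theorem 1.** *Consider SVA, mean-field VB or full-covariance VB, in any dimension.*

*(a) If $\pi$ is log-concave, then $R_T^*=o(T)$ for every $D$.*

*(b) If $\pi$ is not log-concave, then $\liminf_{T\to\infty}R_T^*/T>0$ for every sufficiently large $D$.*

*(c) If $\pi$ is not log-concave and $U$ is real-analytic, the conclusion of (b) also holds for $k$-mixture VB, for every fixed $k$.*

The prior in (b) need not be multimodal. Any failure of convexity of $U$, however slight, is enough. Parts (b) and (c) cover Student priors and the scale mixture of Section 2. In the latter case the prior can belong to the variational family, and the exact posterior has regret $O(\sqrt{T\log T})$.

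The proof first presents a loss that vanishes exactly on a half-line with a remote endpoint. The exact posterior remains spread along this half-line. A location-scale approximation must contract to a point, because its tail would otherwise cross the endpoint. It then behaves like a posterior mode, and skips an interval on which $U$ is not convex. Linear losses pointing into that interval cause a constant regret per round.

### 4.2 Bounds for Mean-Field Approximations

Let $U(\theta)=\sum_ju(\theta_j)$ with $u$ convex. The rate is governed by the smallest Jensen gap of $u$,

$$
\omega(\varepsilon)=\min_{|x|\le D}\big\{\mathbb E\,u(x+\varepsilon Z_1)-u(x)\big\}.
$$

This function is continuous and vanishes only at $0$, and $\omega(\varepsilon)/\varepsilon$ is nondecreasing. Hence $\omega(\varepsilon_T)=1/T$ has a unique solution $\varepsilon_T$, which tends to $0$.

**Theorem 2.** *Let $\pi$ be such a product prior, let $\psi$ be log-concave and let $D$ be sufficiently large. For SVA with $d\ge1$, and for mean-field VB with $d\ge2$, we have for all large $T$*

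$$
T\varepsilon_T\ \lesssim\ R_T^*\ \lesssim\ T\varepsilon_T\log(1/\varepsilon_T).
$$

*The upper bound is attained with $\eta=1/(4T\varepsilon_T)$.*

In the following examples we omit the normalizing constant of $u$.

- If $u$ is strongly convex, then $\varepsilon_T\asymp T^{-1/2}$. This is the regime of CAK.
- If $u(x)=|x|^p$ with $p>2$, then $\omega(\varepsilon)=\varepsilon^p\,\mathbb E|Z_1|^p$, because $|x+z|^p+|x-z|^p\ge2|x|^p+2|z|^p$. The regret is $T^{1-1/p}$ up to a factor $\log T$.
- If $u(x)=|x|$, then $\omega(\varepsilon)=2\,\mathbb E(\varepsilon Z_1-D)_+$. Up to a factor $\log\log T$, the regret is $T/\sqrt{\log T}$ for Gaussian $\psi$. It is $T/\log T$ for Laplace $\psi$, in which case the family contains the prior.

### 4.3 Bounds for Full-Covariance Approximations

**Theorem 3.** *Let $\psi$ be Gaussian and let $\pi$ be log-concave, not necessarily a product. There is a constant $\Gamma=\Gamma(\pi,d,D)$ such that full-covariance VB with any constant learning rate $\eta$ satisfies*

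$$
\sum_{t=1}^T\ell_t(\hat\theta_t)\le\inf_{\mu\in\mathcal M}\Big\{\mathbb E_{q_\mu}\sum_{t=1}^T\ell_t+\Gamma\eta T\log(2+\eta T)+\frac{\mathcal K(q_\mu,\pi)}{\eta}\Big\}.
$$

*In particular, $\eta=T^{-1/2}$ gives $R_T=O(\sqrt T\log T)$.*

This has the form of Theorem 2 of CAK, with a logarithm in place of the inverse strong convexity constant. Stability now comes from the whole objective. If the optimal Gaussian is narrow in some direction, the objective must be curved in that direction. If it is wide, it smooths the prior enough to create curvature.

Both factorization and linearization destroy this mechanism. For example, with $d=1$ and a Laplace prior, Gaussian VB has regret $O(\sqrt T\log T)$, while its linearization SVA has regret $\Omega(T/\sqrt{\log T})$.

### 4.4 Generalization

CAK also deduce a bound on the excess risk of $\bar\theta_T=\frac1T\sum_t\hat\theta_t$ for i.i.d. data. Without log-concavity this consequence fails too, even when the data distribution is a point mass.

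**Proposition 1.** *Let $d=1$, let $\pi$ not be log-concave and let $D$ be sufficiently large. There are two losses and a constant $c>0$ with the following property. For every large $T$ and every constant $\eta>0$, one of the two losses, say $\ell$, is such that SVA run on $\ell_1=\dots=\ell_T=\ell$ has $\ell(\bar\theta_T)-\min_\Theta\ell\ge c$.*

## 5. Conclusion

The shape of the prior does not affect the regret rate of exact Bayesian inference, but it determines that of its variational approximations. Log-concavity is necessary and sufficient for sublinear regret. It gives a nearly optimal rate for full-covariance Gaussian VB, whereas mean-field methods have the rate set by the Jensen gap of the prior.

Our constants partly come from compactness, and we have not tracked their dependence on the dimension. The logarithmic gaps in Theorems 2 and 3 remain open, as does the case of data-dependent learning rates. The streaming and natural-gradient updates of CAK are not covered here.

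## References

- P. Alquier. Non-exponentially weighted aggregation: regret bounds for unbounded loss functions. *ICML*, 2021.
- P. Alquier, J. Ridgway and N. Chopin. On the properties of variational approximations of Gibbs posteriors. *JMLR*, 2016.
- J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. *Annals of Statistics*, 2009.
- C. Blundell, J. Cornebise, K. Kavukcuoglu and D. Wierstra. Weight uncertainty in neural networks. *ICML*, 2015.
- B.-E. Chérief-Abdellatif, P. Alquier and M. E. Khan. A generalization bound for online variational inference. *ACML*, 2019.
- T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.
- E. Hazan. Introduction to online convex optimization. *Foundations and Trends in Optimization*, 2016.
- T. Jaakkola and M. Jordan. Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*, 1998.
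- J. Jun and I. Ohn. Adaptive Bayesian online learning via expert aggregation. arXiv:2607.20239, 2026.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- I. Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.
- M. Opper and C. Archambeau. The variational Gaussian approximation revisited. *Neural Computation*, 2009.
- N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.
- R. Turner and M. Sahani. Two problems with variational expectation maximisation for time series models. In *Bayesian Time Series Models*, 2011.

## Appendix

### A.1 Tools for the proofs

For a constant learning rate, let $f_t=\bar L_t$ for VB and $f_t=\langle\nabla\bar L_t(\mu_t),\cdot\rangle$ for SVA. Then $\mu_t$ minimizes $F_t=K+\eta\sum_{i<t}f_i$. Put $\Delta_t=f_t(\mu_t)-f_t(\mu_{t+1})$.

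**Lemma 1.** *Let $\pi$ be log-concave. Then $K$ is strictly convex, and*

$$
K(\mu_t)+K(\mu_{t+1})-2K\Big(\frac{\mu_t+\mu_{t+1}}2\Big)\le\eta\Delta_t\le\sqrt2\,\eta\|\mu_t-\mu_{t+1}\|.\tag{1}
$$

*For all $\mu\in\mathcal M$, $\theta\in\Theta$ and $0<\varepsilon\le1/2$,*

$$
\sum_t\ell_t(m_t)\le\sum_t\bar L_t(\mu)+\frac{K(\mu)}\eta+\sum_t\Delta_t,\tag{2}
$$

$$
\sum_t\big(\ell_t(m_t)-\ell_t(\theta)\big)\lesssim\varepsilon T+\frac{\log(1/\varepsilon)}\eta+\sum_t\Delta_t.\tag{3}
$$

*Proof.* The function $\bar U$ is convex and $-\log\det$ is strictly convex. So equality in the midpoint inequality for $K$ can only occur for a pair $(m\pm a,C)$. Since $Z$ has full support, it forces $U(y+a)+U(y-a)=2U(y)$ for all $y$. If $a\ne0$, then $U$ is affine on a line. This is impossible, because a convex $U$ with $e^{-U}$ integrable tends to $+\infty$ at infinity.

As $F_t-K$ is convex, the left side of (1) is at most the same second difference of $F_t$. Optimality of $\mu_t$ bounds this by $F_t(\mu_{t+1})-F_t(\mu_t)$, which is at most $\eta\Delta_t$ by optimality of $\mu_{t+1}$. The last inequality in (1) is the Lipschitz property.

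Summing $F_{t+1}(\mu_{t+1})-F_t(\mu_t)\ge\eta f_t(\mu_{t+1})$ and using $K\ge0$ gives $\sum_tf_t(\mu_{t+1})\le\sum_tf_t(\mu)+K(\mu)/\eta$. Jensen's inequality and convexity give $\ell_t(m_t)-\bar L_t(\mu)\le f_t(\mu_t)-f_t(\mu)$. This proves (2), and the choice $\mu=(\theta,\varepsilon I)$ gives (3). ∎

Our lower bounds use two phases, the first of length $n=\lceil T/2\rceil$. The algorithms are deterministic, so a loss chosen in response to $\hat\theta_t$ can be computed in advance. We set $\operatorname{sign}(0)=1$.

**Lemma 2.** *Let $D$ be sufficiently large, $T\ge6$ and $0<\varepsilon\le1$, and consider any algorithm of Section 3. On the constant loss $\ell(\theta)=-\varepsilon\theta_1/(2D)$, we have $\hat\theta_{t,1}\le D/2$ whenever $\eta_t\le1/(\varepsilon T)$. Consequently, either $R_T\ge\varepsilon T/32$, or at least $T/8$ rounds $t\ge n+2$ have $\eta_t>1/(\varepsilon T)$.*

*Proof.* SVA and mean-field VB coincide on linear losses. If $\eta_t\le1/(\varepsilon T)$, comparison with $q_{(0,I)}$ shows that the minimizer $q$ has $\mathcal K(q,\pi)\le K(0,I)+1/2$.

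Suppose $\mathbb E_q\theta_1>D/2$. The components whose mean has first coordinate at least $D/4$ then have total weight at least $1/3$. By symmetry of $Z$, $q(\theta_1\ge D/4)\ge1/6$. The data-processing inequality gives

$$
\mathcal K(q,\pi)\ge\frac16\log\frac1{\pi(\theta_1\ge D/4)}-\log2,
$$

which is a contradiction for large $D$.

Against a comparator with $\theta_1=D$, each such round costs at least $\varepsilon/4$, and no round has a negative cost. If there are at least $T/8$ such rounds, then $R_T\ge\varepsilon T/32$. Otherwise at least $T-n-1-T/8\ge T/8$ rounds $t\ge n+2$ have a larger learning rate. ∎

For the next two lemmas, suppose that $U$ is not convex. By continuity there are $\theta^\circ$, a unit vector $v$ and $h>0$ with

$$
2U(\theta^\circ)>U(\theta^\circ+hv)+U(\theta^\circ-hv).\tag{4}
$$

Take $D$ large enough that $\theta^\circ\pm hv$ lie in the interior of $\Theta$. Write $\theta=\theta^\circ+x(\theta)v+y(\theta)$ with $y(\theta)\perp v$. Let $J=\{x:\theta^\circ+xv\in\Theta\}$ and $X=\max_\Theta|x(\theta)|$. For $w\ge2X$, define

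$$
g_w(\theta)=\frac{|y(\theta)|+(-w-x(\theta))_+}{\sqrt2}.
$$

This loss is convex and $1$-Lipschitz. It vanishes exactly on a half-line containing $\theta^\circ+Jv$.

**Lemma 3.** *Let $k=1$, or let $U$ be real-analytic. There are $x_*\in J$, $w\ge2X$, $\tau_0\ge1$ and $r>0$ such that, for all $\tau\ge\tau_0$ and $\lambda\in\mathbb R$, every minimizer of*

$$
F(q)=\tau\,\mathbb E_qg_w+\lambda\,\mathbb E_qx+\mathcal K(q,\pi)
$$

*over $k$-mixtures satisfies $|\mathbb E_qx-x_*|\ge r$.*

*Proof.* **Step 1: choice of $x_*$.** Let $f(x)=U(\theta^\circ+xv)$ and $S_\lambda=\operatorname{arg\,min}_{x\in J}\{f(x)+\lambda x\}$. We choose $x_*$ in the interior of $J$ so that it is not the average of $k$ points, possibly repeated, of any one set $S_\lambda$. By (4), no $S_\lambda$ contains $0$. So for $k=1$ we take $x_*=0$.

For analytic $U$, let $-\lambda_0$ be a subgradient at $0$ of the convex envelope of $f$ on $J$. Then $0$ lies in the convex hull of $S_{\lambda_0}$, so $a=\min S_{\lambda_0}<0<b=\max S_{\lambda_0}$. The set $S_{\lambda_0}$ is finite, since $f$ is analytic and not affine. Adding the optimality inequalities shows that $S_\lambda\subset(-\infty,a]$ for $\lambda>\lambda_0$, and $S_\lambda\subset[b,\infty)$ for $\lambda<\lambda_0$. Thus only finitely many of the averages lie in $(a,b)$, and we take any other point of this interval.

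**Step 2: moving a component.** Let $\rho=(w-X)/(w+X)\ge1/3$. For every $(m,C)\in\mathcal M$ and $x'\in J$,

$$
\mathbb E\,g_w(\theta^\circ+x'v+\rho CZ)\le\mathbb E\,g_w(m+CZ).\tag{5}
$$

Indeed, write $CZ=\xi v+\zeta$ with $\zeta\perp v$. Symmetry of $\zeta$ gives $\mathbb E|\rho\zeta|\le\mathbb E|y(m)+\zeta|$. Also $w+x'\ge\rho(w+x(m))$, so $(-w-x'-\rho\xi)_+\le\rho(-w-x(m)-\xi)_+$.

**Step 3: collapse of the components.** Suppose that no pair $(\tau_0,r)$ works for a given $w$. Then there is a sequence of parameters $(\tau,\lambda)$ with $\tau\to\infty$, and of minimizers $q=\sum_ip_iq_{(m_i,C_i)}$, such that $\bar x=\mathbb E_qx\to x_*$. We suppress the index of the sequence. Put

$$
\gamma_i=\mathbb E\,g_w(m_i+C_iZ),\qquad\beta_i=\tau\gamma_i-\log\det C_i-h_0.
$$

The entropy of a mixture is the average entropy of its components plus the mutual information between the label and the sample. The latter is at most $H(p)=-\sum_ip_i\log p_i$. Therefore

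$$
F(q)\ge\sum_ip_i\big[\beta_i+\bar U(m_i,C_i)\big]+\lambda\bar x-H(p).\tag{6}
$$

Compare $q$ with the single component $(\theta^\circ+\bar xv,I/\tau)$, which is eventually feasible and has the same linear term. This gives $\sum_ip_i\beta_i\le d\log\tau+O(1)$. Let $i_*$ minimize $\beta_i$. Since $\beta_i\ge\tau\gamma_i-d\log D-h_0$, we get $\sum_ip_i\gamma_i\to0$ and $\gamma_{i_*}\to0$.

If $(m,C)\in\overline{\mathcal M}$ and $\mathbb E\,g_w(m+CZ)=0$, the affine space $m+\operatorname{range}(C)$ lies in a half-line. Hence $C=0$ and $m\in\theta^\circ+Jv$. By compactness, $C_{i_*}\to0$. Along a subsequence the weights converge, and each component of positive limiting weight converges to some $(\theta^\circ+x_iv,0)$ with $x_i\in J$. For the other components, choose $x_i\in J$ arbitrarily.

**Step 4: comparison.** Fix distinct points $x'_1,\dots,x'_k\in J$ with average $\bar x'$. Let $q'$ be the uniform mixture of the components $(\theta^\circ+x'_jv,\rho C_{i_*})$. Since $C_{i_*}\to0$, its label can be recovered from a sample with probability tending to $1$. By Fano's inequality the mutual information tends to $\log k$. With (5), this gives

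$$
F(q')\le\beta_{i_*}+d\log\frac1\rho+\frac1k\sum_jf(x'_j)+\lambda\bar x'-\log k+o(1).
$$

Combining this with (6) and $F(q)\le F(q')$,

$$
\sum_ip_i\bar U(m_i,C_i)+\lambda(\bar x-\bar x')+\log k-H(p)\le\frac1k\sum_jf(x'_j)+d\log\frac1\rho+o(1).
$$

In particular, $\lambda(\bar x-\bar x')\le2B+d\log3+o(1)$. Taking $\bar x'$ on each side of $x_*$ bounds $\limsup|\lambda|$ by a constant independent of $w$.

Pass to a subsequence on which $\lambda$ converges, and keep the names $p,\lambda$ for the limits. Take the limit in the last display, and then let all the $x'_j$ tend to a point of $S_\lambda$. We obtain $\sum_ip_ix_i=x_*$ and

$$
\sum_ip_i\Big[f(x_i)+\lambda x_i-\min_{x\in J}\{f(x)+\lambda x\}\Big]+\big[\log k-H(p)\big]\le d\log\frac1\rho.
$$

All the brackets are nonnegative. If the lemma were false, such $(p,x_1,\dots,x_k,\lambda)$ would exist for every $w$, within a fixed compact set. Let $w\to\infty$, so that $\rho\to1$. At a limit point, $p$ is uniform and all the $x_i$ belong to $S_\lambda$. This contradicts Step 1. ∎

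**Lemma 4.** *There are $A_1>0$ and $0<r\le h$ such that the following holds for all $G\in\mathbb R^d$ and $\gamma\in[0,\infty)^d$. Every mean-field minimizer of $G\cdot m+\gamma\cdot\sigma+K(m,\sigma)$ satisfies $\gamma_j\sigma_j\le A_1$ for all $j$. If also $\max_j\sigma_j\le r$, then $|m-\theta^\circ|\ge r$.*

*Proof.* Let $z=\gamma_j\sigma_j$. If $\gamma_j\le1$, then $z\le D$. Otherwise, replacing $\sigma_j$ by $1/\gamma_j$ shows that $z-\log z\le1+2B$, so $z\le2+4B$.

For $(m,\sigma)$ close to $(\theta^\circ,0)$, both points $m\pm hv$ lie in $\Theta$, and (4) gives $2\bar U(m,\sigma)>\bar U(m+hv,\sigma)+\bar U(m-hv,\sigma)$. One of these two points therefore has a smaller objective. ∎

### A.2 Proofs

**Proof of Theorem 1.** (a) Fix $\tau\ge2$ and let $\eta=\tau/T$. Comparison with $(0,I)$ gives $K(\mu_t)\le K(0,I)+\sqrt2\,\tau\operatorname{diam}\mathcal M$. So all iterates lie in a compact convex set independent of $T$, on which $K$ is continuous and strictly convex. The right side of (1) tends to $0$ as $T\to\infty$. Hence $\|\mu_t-\mu_{t+1}\|\to0$, uniformly in $t$ and in the losses. Now (3) with $\varepsilon=1/\tau$ gives $\limsup_TR_T^*/T\lesssim(\log\tau)/\tau$, and $\tau$ is arbitrary.

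(b) and (c) for VB. With the notation of Lemma 3, let $\ell_t=g_w$ for $t\le n$. For $t>n$, let

$$
\ell_t(\theta)=\operatorname{sign}\big(x(\hat\theta_t)-x_*\big)\,\big(x(\theta)-x_*\big).
$$

The comparator $\theta^\circ+x_*v$ has zero loss in every round. The learner's loss is always nonnegative. By Lemma 3 it is at least $r$ whenever $t>n$ and $\eta_tn\ge\tau_0$. Lemma 2 with $\varepsilon=1/(2\tau_0)$ then gives $R_T\ge T\min\{\varepsilon/32,r/8\}$ for every schedule.

(b) for SVA. For $t\le n$, let

$$
\ell_t(\theta)=\frac1{\sqrt d}\sum_j\big(s_{t,j}(\theta_j-m_{t,j})\big)_+,\qquad s_{t,j}=\operatorname{sign}(m_{t,j}-\theta_j^\circ).
$$

Then $\ell_t(m_t)=\ell_t(\theta^\circ)=0$, and $\partial_{\sigma_j}\bar L_t(\mu_t)=\kappa:=\mathbb E(Z_1)_+/\sqrt d$. For $t>n$, let $\ell_t(\theta)=e_t\cdot(\theta-\theta^\circ)$, where the unit vector $e_t$ is chosen so that $\ell_t(m_t)=|m_t-\theta^\circ|$.

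In the second phase, Lemma 4 applies with $\gamma_j=\eta_tn\kappa$. So the learner loses at least $r$ whenever $\eta_tn\ge\max\{1,A_1/(\kappa r)\}$. We conclude by Lemma 2 as before. ∎

**Proof of Theorem 2.** Write $\varepsilon=\varepsilon_T$, which we may assume small. In this proof $Z$ denotes a scalar variable with density $\psi$.

*Lower bound.* Let $x_0$ attain the minimum in $\omega(\varepsilon)$, and let $\lambda_0$ be a subgradient of $u$ at $x_0$. The function $\tilde u(x)=u(x)-u(x_0)-\lambda_0(x-x_0)$ is convex, nonnegative and monotone on each side of $x_0$. It satisfies $\mathbb E\,\tilde u(x_0+\varepsilon Z)=1/T$.

Put $r=\varepsilon/8$, and choose $x_*\in[-D+2r,D-2r]$ with $|x_*-x_0|\le2r$. For $|y|\le4r$ and $\sigma\le r$,

$$
\mathbb E\,\tilde u(x_0+y+\sigma Z)\le\tfrac12\tilde u(x_0+2y)+\tfrac12\mathbb E\,\tilde u(x_0+2\sigma Z)\le\frac1{T\,\mathbb P(Z\ge1)}.
$$

A nonnegative differentiable convex function $\phi$ satisfies $|\phi'(x)|\le\max_\pm\phi(x\pm r)/r$. Hence, with $A_2=8/\mathbb P(Z\ge1)$,

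$$
|\mathbb E\,u'(x+\sigma Z)-\lambda_0|\le\frac{A_2}{\varepsilon T}\qquad\text{if }|x-x_*|\le r\text{ and }\sigma\le r.\tag{7}
$$

Let $s_t=\operatorname{sign}(m_{t,1}-x_*)$. We use the following losses, with magnitudes $a_t\in\{1/4,1/2\}$ chosen below.

- For SVA, $\ell_t(\theta)=(s_t(\theta_1-m_{t,1}))_+$ if $t\le n$, and $\ell_t(\theta)=s_ta_t(\theta_1-x_*)$ if $t>n$.
- For VB, $\ell_t(\theta)=|\theta_1-\theta_2|/2$ if $t\le n$, and $\ell_t(\theta)=s_ta_t(\theta_1+\theta_2-2x_*)$ if $t>n$.

The VB objective is strictly convex and symmetric in the first two coordinates, so $m_{t,1}=m_{t,2}$ and $\sigma_{t,1}=\sigma_{t,2}$. For both algorithms and $t>n$, it follows that $(m_{t,1},\sigma_{t,1})$ minimizes

$$
\mathbb E\,u(x+\sigma Z)-\log\sigma+\eta_t(\kappa n\sigma+G_tx)\tag{8}
$$

over $[-D,D]\times(0,D]$, where $G_{t+1}=G_t+s_ta_t$. Here $\kappa=\mathbb EZ_+$ for SVA and $\kappa=\mathbb E|Z_1-Z_2|/4$ for VB. The comparator $(x_*,\dots,x_*)$ has zero loss throughout. The learner's loss is nonnegative, and at least $|m_{t,1}-x_*|/4$ for $t>n$.

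The two possible values of $a_t$ differ by $1/4$. We can therefore choose them successively so that

$$
|G_t+\lambda_0/\eta_t|>1/10\qquad\text{for all }t\ge n+2.\tag{9}
$$

Let $A_3=\max\{16/\kappa,10A_2\}$, and consider a round $t\ge n+2$ with $\eta_t>A_3/(\varepsilon T)$. At the minimizer, the $\sigma$-derivative of (8) is nonpositive, while $\partial_\sigma\mathbb E\,u(x+\sigma Z)\ge0$. Thus $\sigma_{t,1}\le1/(\eta_t\kappa n)\le r$.

If we had $|m_{t,1}-x_*|\le r$, then $m_{t,1}$ would be interior, and the $x$-derivative of (8) would vanish. By (7) this gives $|G_t+\lambda_0/\eta_t|\le A_2/A_3\le1/10$, contrary to (9). So the round costs at least $r/4$. Lemma 2, applied with $\varepsilon/A_3$, gives $R_T\gtrsim\varepsilon T$ for every schedule.

*Upper bound.* We first show that $K$ is $\alpha$-strongly convex on $\{\mu\in\mathcal M:\min_j\sigma_j\ge2\varepsilon\}$, with

$$
\alpha\gtrsim\omega(\varepsilon)/\varepsilon^2.\tag{10}
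$$

It suffices to treat one coordinate. Let $\nu=u''$ in the sense of distributions. It is a nonzero positive measure, and $\nu([-y,y])$ grows at most polynomially. Up to an affine term, $u$ is an integral of hinge functions against $\nu$. Writing $\Psi(z)=\mathbb E(Z-z)_+$, this gives

$$
\mathbb E\,u(x+\varepsilon Z)-u(x)=\varepsilon\int\Psi(|y-x|/\varepsilon)\,\nu(dy).\tag{11}
$$

Since $\Psi''=\psi$, the Hessian of $\mathbb E\,u(m+\sigma Z)-\log\sigma$ in the direction $(a,b)$ is

$$
Q=\int\Big(a+b\,\frac{y-m}\sigma\Big)^2\nu_{m,\sigma}(dy)+\frac{b^2}{\sigma^2},\qquad\nu_{m,\sigma}(dy)=\frac1\sigma\psi\Big(\frac{y-m}\sigma\Big)\nu(dy).
$$

Let $N(m,\sigma)$ be the total mass of $\nu_{m,\sigma}$. Being even and log-concave, $\psi$ is nonincreasing on $[0,\infty)$, decays at least exponentially, and satisfies

$$
\psi(s+s')\le\psi(s)\psi(s')/\psi(0)\qquad(s,s'\ge0).\tag{12}
$$

In particular, $\int_s^\infty\Psi=\frac12\mathbb E(Z-s)_+^2\lesssim\psi(s)$ for $s\ge0$.

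To bound $N$ from below, let $2\varepsilon\le\sigma\le D$. Take an interval $I\subset[-D,D]$ of length $\sigma$ with endpoint $m$. With $z=|y-m|/\sigma$,

$$
\int_I\Psi(|y-x|/\varepsilon)\,dx\le2\varepsilon\int_{2(z-1)_+}^\infty\Psi\lesssim\varepsilon\,\psi\big(2(z-1)_+\big)\lesssim\varepsilon\,\psi(z).
$$

The last step uses monotonicity for $z\ge2$, and $\psi(z)\ge\psi(2)$ for $z<2$. Averaging (11) over $x\in I$ gives $\omega(\varepsilon)\lesssim\varepsilon^2N(m,\sigma)$. The case $(m,\sigma)=(0,1)$ also shows that $\omega(\varepsilon)\lesssim\varepsilon^2$.

Next we locate half of this mass. Choose $A_4$ and $\nu_0>0$ such that $\nu([m-A_4,m+A_4])\ge\nu_0$ for all $|m|\le D$. This interval has $\nu_{m,\sigma}$-mass at least $\nu_0\psi(A_4/\sigma)/\sigma$. By (12), for $A_5>A_4$ the mass of $\{|y-m|>A_5\}$ is at most

$$
\frac{\psi(A_4/\sigma)}{\sigma\,\psi(0)}\int_{|y-m|>A_5}\psi\Big(\frac{|y-m|-A_4}D\Big)\nu(dy).
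$$

The integral tends to $0$ as $A_5\to\infty$, uniformly in $m$. So for a fixed large $A_5$, the set $\{|y-m|\le A_5\}$ has mass at least $N/2$.

If $|b|/\sigma\le|a|/(2A_5)$, it follows that $Q\ge Na^2/8+b^2/D^2$. Otherwise $Q\ge b^2/\sigma^2\ge a^2/(8A_5^2)+b^2/(2D^2)$. In both cases $Q\gtrsim\min\{N,1\}(a^2+b^2)$, which proves (10).

Now take $\eta=1/(4\varepsilon T)$. The derivatives $\partial_{\sigma_j}\bar U$ are bounded on $\mathcal M$, and $|\partial_{\sigma_j}f_i|\le1$. For small $\varepsilon$ we thus have $\partial_{\sigma_j}F_t\le1/(2\varepsilon)-1/\sigma_j$, so every iterate has $\sigma_j\ge2\varepsilon$. By (1), (10) and $\omega(\varepsilon)=1/T$, we get $\Delta_t\lesssim\eta/\alpha\lesssim\varepsilon$. Inequality (3) completes the proof. ∎

**Proof of Theorem 3.** Put $\Lambda=\eta T$. Let $V=U+W$, where $W$ is convex and $\Lambda$-Lipschitz. Let $(m,C)$ be the unique minimizer over $\mathcal M$ of

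$$
F=\mathbb E\,V(m+CZ)-\log\det C.
$$

This objective is a smooth function of $m$ and $\Sigma=C^2$. Let $H$ be the Hessian of $\mathbb E\,V(m+CZ)$ in $m$ at the minimizer. The heat equation for Gaussian densities gives $\nabla_\Sigma F=-N/2$, where $N=\Sigma^{-1}-H$.

**Step 1: $cI\preceq H\preceq\Sigma^{-1}$ for some $c>0$ independent of $W$.** Small moves of $\Sigma$ in any direction $-zz^\top$ are feasible, so $N\succeq0$. Moves in the direction $D^2I-\Sigma$ are feasible too, so $\operatorname{tr}[N(D^2I-\Sigma)]\le0$. Both matrices are positive semidefinite, hence $N(D^2I-\Sigma)=0$.

Let $E=\ker(D^2I-\Sigma)$. Then $H$ preserves $E$ and $E^\perp$, and on $E^\perp$ it equals $\Sigma^{-1}\succeq D^{-2}I$. For a unit vector $e\in E$, convexity of $W$ gives

$$
e^\top He\ge D^{-2}\,\mathbb E\big[((e\cdot Z)^2-1)\,U(m+CZ)\big].
$$

The right side is continuous on the compact set of triples with $(m,C)\in\overline{\mathcal M}$, $|e|=1$ and $Ce=De$. It is also positive there. Indeed, conditionally on the part of $Z$ orthogonal to $e$, it is a Gaussian average of the second derivative of $U$ along a line, and $U$ is not affine on any line. This proves Step 1.

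**Step 2: quadratic growth.** Each nondegenerate Gaussian is the law of $m+a+C(I+S)Z$ for a unique $\xi=(a,S)$ with $S$ symmetric and $S\succ-I$. These coordinates depend continuously on its mean and covariance. The constraints become $m+a\in\Theta$ and $\|C(I+S)\|_{\rm op}\le D$, which define a convex set.

Let $\tilde V(z)=V(m+Cz)-V(m)$ and $b=C^{-1}a$. The Hessian of $F$ at $\xi=0$ is the quadratic form

$$
Q(\xi)=\mathbb E\big[(b+SZ)^\top\nabla^2\tilde V(Z)(b+SZ)\big]+\|S\|_F^2.
$$

For nonsmooth $V$, $\nabla^2\tilde V$ is a positive semidefinite matrix-valued measure, integrated against the standard Gaussian density $\varphi$. The formula then follows by mollification, because both sides depend on $\tilde V$ only through its integrals against polynomials times $\varphi$.

By Step 1, $\mathbb E\,\nabla^2\tilde V=CHC\preceq I$, so the Laplacian satisfies $\mathbb E\,\Delta\tilde V\le d$. Also $|\tilde V(z)|\lesssim(1+\Lambda)(1+|z|)^A$. Splitting at $|Z|=R$ and integrating by parts twice,

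$$
\mathbb E\big[|Z|^2\Delta\tilde V\big]\le dR^2+e^{-R^2/8}\int\tilde V\,\Delta\big(|z|^2e^{|z|^2/8}\varphi\big)\,dz\lesssim R^2+e^{-R^2/8}(1+\Lambda).
$$

With $R^2=8\log(2+\Lambda)$, this is $\lesssim\log(2+\Lambda)$. Writing $b=(b+SZ)-SZ$, we obtain

$$
\begin{aligned}
c|a|^2\le\mathbb E\big[b^\top\nabla^2\tilde V\,b\big]
&\le2\,\mathbb E\big[(b+SZ)^\top\nabla^2\tilde V\,(b+SZ)\big]+2\|S\|_F^2\,\mathbb E\big[|Z|^2\Delta\tilde V\big]\\
&\lesssim\log(2+\Lambda)\,Q(\xi).
\end{aligned}
$$

Thus $Q(\xi)\ge\alpha\|\xi\|^2$, with $1/\alpha\lesssim\log(2+\Lambda)$. The first-order term of $F$ is nonnegative on the convex feasible set. By Taylor's formula,

$$
F(\xi)-F(0)\ge\alpha\|\xi\|^2/4\tag{13}
$$

for all feasible $\xi$ in some neighbourhood of $0$.

**Step 3: stability.** For $s\in[0,1]$, let $\mu(s)$ be the minimizer for $W=\eta\sum_{i<t}\ell_i+s\eta\ell_t$. It is continuous in $s$ by uniqueness and compactness, and it joins $\mu_t$ to $\mu_{t+1}$.

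Fix $s$ and take $s'$ close to $s$. Let $\xi$ represent $\mu(s')$ in the coordinates centred at $\mu(s)$, and put $\delta=\bar L_t(\mu(s'))-\bar L_t(\mu(s))$. Since $\ell_t$ is $1$-Lipschitz, $|\delta|\le|a|+D\|S\|_F\le2D\|\xi\|$. By (13) and optimality of $\mu(s')$,

$$
\frac{\alpha\delta^2}{16D^2}\le\frac{\alpha\|\xi\|^2}4\le\eta\,|s'-s|\,|\delta|.
$$

So the continuous function $s\mapsto\bar L_t(\mu(s))$ has pointwise Lipschitz constant at most $16D^2\eta/\alpha$ at every point of $[0,1]$. It is therefore Lipschitz with this constant, and $\Delta_t\lesssim\eta\log(2+\eta T)$. The two claims follow from (2), and from (3) with $\varepsilon=T^{-1/2}$. ∎

**Proof of Proposition 1.** Take $r$ and $A_1$ from Lemma 4. Let $\delta=r/(32D)$ and

$$
\ell(\theta)=(\theta^\circ-\theta)_++\delta(\theta-\theta^\circ)_+.
$$

The partial derivatives of the expected loss at $\mu_t$, in $m$ and in $\sigma$, are

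$$
a_t=\delta-(1+\delta)\,\mathbb P(m_t+\sigma_tZ<\theta^\circ),\qquad b_t=(1+\delta)\,\mathbb E\big[Z\,\mathbf 1\{\sigma_tZ>|m_t-\theta^\circ|\}\big]\ge0.
$$

Consider first a round with $\sigma_t>r$. There $b_t\ge\mathbb E[Z\,\mathbf 1\{Z>2D/r\}]>0$, while Lemma 4 gives $\eta\sum_{i<t}b_i\le A_1/r$. So there are at most $1+O(1/\eta)$ such rounds.

Consider next a round with $m_t\le\theta^\circ-r$. There $a_t\le-1/4$, and comparison with $(D,\sigma_t)$ gives $\eta\sum_{i<t}a_i\ge-2B/r$. We always have $a_i\le\delta$. Applying the preceding inequality at the last such round shows that there are at most $4\delta T+1+8B/(r\eta)$ of them.

In every other round, Lemma 4 gives $m_t\ge\theta^\circ+r$. Since $\theta^\circ+r\le D$ and $m_t\ge-D$,

$$
\bar\theta_T\ge\theta^\circ+r-8D\delta-O\Big(\frac1T+\frac1{\eta T}\Big).
$$

Here $8D\delta=r/4$. Hence there is $\tau_1\ge1$ such that $\bar\theta_T\ge\theta^\circ+r/2$ whenever $\eta T\ge\tau_1$ and $T$ is large. The excess risk is then at least $\delta r/2$.

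If $\eta T<\tau_1$, use instead the linear loss of Lemma 2 with $\varepsilon=1/\tau_1$. All predictions are at most $D/2$, so the excess risk is at least $1/(4\tau_1)$. ∎
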